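# Modes Compete for Parameters: Sharp Wasserstein Rates for Time-Weighted Score Matching on Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model shares one score network among all modes and noise levels. We determine how denoising score matching divides a limited parameter budget when the data lie in a bounded part of a union of subspaces with unequal dimensions $k_i$ and masses $w_i$. For every monotone time weighting of polynomial growth, we prove upper and lower bounds on the $W_r$ error of the exact empirical risk minimizer that match up to logarithms. Among the weightings $\sigma^\gamma$, $\gamma\ge0$, only $\gamma=r$ always attains the best rate that the budget allows. No weighting in our class, chosen without knowledge of the masses, is optimal for both $W_1$ and $W_2$. Training separate networks on dyadic noise intervals is optimal for all orders $r$ at once. The results assume $k_i\ge2r$, a fixed ambient dimension $d$ and number of modes $M$, and finite-precision ReLU networks with a budget drawn uniformly from $[S,2S)$. The lower bounds assume $d\ge\max_ik_i+M$ and at least polynomially many samples in $S$.

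## 1. Introduction

A diffusion model learns the scores of noisy versions of the data and uses them to turn Gaussian noise into samples. Wu & Cai (2026a,b) study this procedure on a union of $M$ linear subspaces. Their guarantee from $n$ observations has the form

$$\mathbb E\,W_1=\widetilde O(n^{-1/k}),\qquad k=\max_ik_i\ge3. \tag{1}$$

Their neural estimator (Wu & Cai, 2026b) fits a separate network on each dyadic time interval. In Remark 3.3, they suggest that one suitably time-weighted objective could be used instead. They also ask whether diffusion models adapt to the dimension of each individual component, which (1) does not record.

**Sharing a network among modes.** These two issues are linked. With a limited budget, modes of different dimensions run out of resolution at different noise levels. A time weighting ranks noise levels, so it also ranks modes. We ask whether this changes the convergence exponent.

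### 1.1. Main contribution

Let mode $i$ have mass $w_i$, dimension $k_i\ge2r$ and support in the unit ball. Fix $d\ge k+M$. A counting argument shows that samplers with $\widetilde O(S)$ finite-precision parameters have worst-case $W_r^r$ error at least

$$R_\star:=\max_i w_iS^{-r/k_i}, \tag{2}$$

up to logarithms. Our results below concern a random budget in $[S,2S)$ and a sample size at least a fixed power of $S$.

Our main result gives the error of one network trained with a monotone weighting $\omega$ of polynomial growth. Define $\rho$, $h_i$ and $R_\omega$ by

$$\rho:=\frac1S\max_jw_j\,\omega(S^{-1/k_j}),\qquad w_ih_i^{k_i}\omega(h_i)=\rho,\qquad R_\omega:=\max_iw_ih_i^r. \tag{3}$$

**The worst-case $W_r^r$ error of the empirical risk minimizer (ERM) is $R_\omega$, up to logarithms.** One may read $\rho$ as the loss saved by one more parameter, and $h_i$ as the scale at which refining mode $i$ stops being worth that price.

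This has three consequences.

- Among power weightings, $R_\omega$ matches $R_\star$ for all mixtures only when $\omega(\sigma)=\sigma^r$. For $W_1$, this is the weighting used in flow matching.
- On two subspaces, the unweighted loss and the noise-prediction loss can require nearly $\varepsilon^{-(k_1+1)}$ parameters for $W_1$ accuracy $\varepsilon$, where $\widetilde O(\varepsilon^{-k_1})$ suffice.
- Piecewise training attains $R_\star$ for every $r\le\min_ik_i/2$. No weighting in our class does this uniformly over the masses.

The lower bound concerns the generated distribution and holds for every global minimizer. It cannot follow from counting alone, because the same network class contains a better sampler. We must show that the loss does not select it.

### 1.2. Related works

**Diffusion models under low-dimensional structures.** Oko et al. (2023) introduced piecewise training to obtain $W_1$ rates. Chakraborty et al. (2026) prove intrinsic-dimensional $W_r$ rates for sufficiently large networks. Like them, we compare the sampler with the empirical measure. Martinez et al. (2026) treat strata of different dimensions, with masses bounded below. Mu et al. (2026) bound the size needed to approximate scores on general low-dimensional supports. These guarantees do not determine how a network that is too small divides its capacity.

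**Time weighting.** The view that likelihood training spends capacity on unimportant detail goes back to Ho et al. (2020). Kingma & Gao (2023) express the common objectives as weightings of one loss. Klinger et al. (2026) study how weighting affects what is learned from multimodal data, and when. Nicoletti et al. (2026) study training dynamics under class imbalance. Ambrogioni et al. (2026) optimize noise allocation in a regime where the population minimizer does not depend on it. The effect proved here persists with exact optimization and unlimited data.

**Techniques.** Averaging over network sizes, so that a small enlargement has little value, is due to Błasiok et al. (2023). Our stability lemma refines the argument of Oko et al. (2023). Moment matching is a standard source of hard Gaussian mixtures (Wu & Yang, 2020), and (3) resembles reverse water-filling in rate–distortion theory. To our knowledge, the exchange argument behind our lower bound is new.

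### 1.3. Notation and organization

**Notation.** Let $\Lambda$ be the power of two in $[\log_2S,2\log_2S)$. Constants depend only on $d$, $M$ and the exponent $\Gamma$ in Assumption 2.2. We always assume that $S$ exceeds such a constant.

We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le\Lambda^CB$. We write $A\approx B$ if $A\lessapprox B\lessapprox A$. A quantity is *negligible*, written $\mathrm{negl}$, if its magnitude is at most $e^{-c\Lambda^2}$. This property survives multiplication by $S^C$ and taking fixed positive powers. The closed unit ball is $\mathbb B$, and $\mathsf{clip}$ is the projection onto $[-\Lambda,\Lambda]^d$.

**Organization.** Section 2 gives the setting and Section 3 the results. Section 4 explains the arguments, and Section 5 discusses their limits. Complete proofs are in the appendices.

## 2. Problem formulation

### 2.1. Preliminaries

**Forward process.** For a finite signed measure $p$, let $p_\sigma$ be the density of $p*\mathcal N(0,\sigma^2I_d)$. The Ornstein–Uhlenbeck process at time $t$, multiplied by $e^t$, has law $p_\sigma$ with $\sigma^2=e^{2t}-1$. We use these coordinates throughout.

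For independent $X\sim p$ and $Z\sim\mathcal N(0,I_d)$, the normalized score is

$$f^p(x,\sigma):=\sigma\nabla\log p_\sigma(x)=-\mathbb E[Z\mid X+\sigma Z=x].$$

By Jensen's inequality, $f^p$ has Gaussian tails under $p_\sigma$. Clipping therefore changes it negligibly in $L^2(p_\sigma)$.

The noise range is $I=[2^{-\Lambda},2^\Lambda]$. For $-\Lambda<\ell\le\Lambda$, put $I_\ell=[2^{\ell-1},2^\ell)$ and $u_\ell=2^\ell\wedge1$.

**Sampling procedure.** Given $f$, start from $\mathcal N(0,4^\Lambda I_d)$ and solve

$$\mathrm dY=\sigma^{-1}f(Y,\sigma)\,\mathrm d\tau+\mathrm dB_\tau,\qquad \tau=4^\Lambda-\sigma^2, \tag{4}$$

down to $\sigma=2^{-\Lambda}$. Project the result onto $\mathbb B$ and call its law $Q_f$. We index paths by $\sigma$.

The *exact process* for $p$ uses $f^p$ and starts from $p_{2^\Lambda}$. It has the law of $(X+B'_{\sigma^2})_\sigma$, where $B'$ is a Brownian motion independent of $X$ (Anderson, 1982).

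**Score matching.** For a weighting $\omega$, let

$$\mathcal L_p^\omega(f)=\int_I\omega(\sigma)\,\mathbb E\|f(X+\sigma Z,\sigma)+Z\|^2\,\frac{\mathrm d\sigma}\sigma .$$

Since $f^p$ is a conditional expectation,

$$\mathcal L_p^\omega(f)-\mathcal L_p^\omega(f^p)=\iint\omega\,\|f-f^p\|^2p_\sigma\,\mathrm dx\,\frac{\mathrm d\sigma}\sigma. \tag{5}$$

The empirical loss is $\mathcal L^\omega_{\hat p}$, where $\hat p$ is the empirical measure of $n\ge2$ independent samples from the target $p^\star$.

### 2.2. Assumptions

**Assumption 2.1 (Union of subspaces).** Let $r\ge1$. Fix integers $k_i\ge2r$ and positive masses $w_i$ summing to one. The target belongs to the class $\mathcal P$ of mixtures $\sum_{i=1}^Mw_ip_i$, where $p_i$ is a distribution on $V_i\cap\mathbb B$ for some $k_i$-dimensional subspace $V_i$.

The subspaces are unknown and may intersect arbitrarily. The masses may depend on $S$. Note that $R_\star\ge S^{-1/2}/M$.

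**Assumption 2.2 (Admissible weighting).** We have $\omega(1)=1$. On $(0,\infty)$, the function $\omega(\sigma)$ is nondecreasing and $\omega(\sigma)/\sigma^\Gamma$ is nonincreasing.

The weighting may depend on $S$. Standard examples are:

- $\omega=1$: the likelihood loss, which is loss (7) of Wu & Cai (2026b).
- $\omega=\sigma$: flow matching with the linear path, and $v$-prediction with the cosine schedule (Kingma & Gao, 2023, Table 1).
- $\omega=2\sigma^2/(1+\sigma^2)$: noise prediction with uniform Ornstein–Uhlenbeck time.

## 3. Main results

**ReLU networks.** A network is a directed acyclic graph with input $(x,\sigma)$. Each unit applies ReLU or the identity to an affine combination of inputs and earlier units. The $d$ outputs are clipped.

Call the elements of $2^{-\Lambda^2}\mathbb Z\cap[-2^{\Lambda^2},2^{\Lambda^2})$ *fixed-point numbers*. Let $\mathcal F_s$ contain the networks with at most $s$ nonzero weights and biases, all fixed-point. Listing the position and value of each parameter gives

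$$\log|\mathcal F_{2S}|\lesssim S\Lambda^2. \tag{6}$$

**Estimators.** Draw $s$ uniformly from $\{S,\dots,2S-1\}$, independently of the data.

- The *weighted ERM* $\hat f_\omega$ is any minimizer of $\mathcal L_{\hat p}^\omega$ over $\mathcal F_s$.
- The *piecewise ERM* $\hat f_{\rm pw}$ uses on each $I_\ell$ a minimizer over $\mathcal F_s$ of the empirical loss with weighting $\mathbb 1_{I_\ell}$. It has at most $4\Lambda S$ parameters in total.

Expectations and probabilities below are over the data and $s$.

### 3.1. The optimal rate and piecewise training

We first record a routine counting bound as a benchmark. By (6), it covers both architectures under any training rule.

**Proposition 3.1.** *Under Assumption 2.1, suppose $d\ge k+M$. For any family $\mathcal Q$ of distributions with $\log|\mathcal Q|\le S\Lambda^4$, some $p^\star\in\mathcal P$ satisfies $\min_{Q\in\mathcal Q}W_r^r(Q,p^\star)\gtrapprox R_\star$.*

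Write $\epsilon_n:=\log n\cdot\max_iw_i(nw_i)^{-r/k_i}$ for the statistical error.

**Theorem 3.2.** *Under Assumption 2.1, $\ \mathbb E\,W_r^r(Q_{\hat f_{\rm pw}},p^\star)\lessapprox R_\star+\epsilon_n$.*

Each mode contributes according to its own mass and dimension. The estimator does not use $w_i$, $k_i$ or $r$.

We treat $S$ and $n$ separately and use none of the network-size bounds of Wu & Cai (2026b). Their stated architecture has $\widetilde O(n^{1/k})$ parameters, which appears too few for (1) in view of Proposition 3.1.

### 3.2. The sharp rate of a time-weighted objective

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, $\ \mathbb E\,W_r^r(Q_{\hat f_\omega},p^\star)\lessapprox R_\omega+\epsilon_n$.*

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, suppose $d\ge k+M$ and $n\ge M^2S^{3+5\Gamma}$. There is $p^\star\in\mathcal P$ such that, with probability at least $1-1/\Lambda$, every minimizer $\hat f_\omega$ satisfies*

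$$W_r^r(Q_{\hat f_\omega},p^\star)\gtrapprox R_\omega .$$

For such $n$ we have $\epsilon_n\lesssim R_\star\le R_\omega$ (Appendix A.4), so the two theorems match.

### 3.3. Separation on two subspaces

Fix $k_1<k_2$ and put $\theta=1/k_1-1/k_2$. Define the *effective exponent* $\gamma$ of $\omega$ by

$$\omega(S^{-1/k_2})/\omega(S^{-1/k_1})=S^{\gamma\theta}.$$

For a power weighting, $\gamma$ is its exponent.

**Corollary 3.5.** *Let $M=2$, $2\le2r\le k_1<k_2\le d-2$, $w_2=S^{-r\theta}$ and $n\ge4S^{3+5\Gamma}$. For every admissible $\omega$, there is $p^\star\in\mathcal P$ such that*

$$\mathbb E\,W_r(Q_{\hat f_{\rm pw}},p^\star)\lessapprox S^{-1/k_1},\qquad W_r(Q_{\hat f_\omega},p^\star)\gtrapprox S^{-1/k_1+\theta|\gamma-r|/(k_2+\Gamma)},$$

*where the second bound holds with probability at least $1-1/\Lambda$.*

We draw four conclusions.

- *One exponent for each distance.* If $\omega=\sigma^r$, then $w_ih_i^r=\rho h_i^{-k_i}\le\rho S=R_\star$. This weighting is therefore always optimal. Every other nonnegative power loses a polynomial factor on some mixture.

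- *No universal weighting.* Suppose $k_1\ge4$. One of $|\gamma-1|$ and $|\gamma-2|$ is at least $1/2$. Every admissible weighting thus loses polynomially to piecewise training in $W_1$ or in $W_2$, on some target.

- *The loss can approach one dimension.* Take $r=1$ and $w_2=\varepsilon^{1-k_1/k_2}$. Solving $R_\omega\asymp\varepsilon$ for $S$ gives the following sizes.

| Objective | Parameters for $W_1$ error $\varepsilon$, up to logarithms |
|---|---|
| Piecewise, or $\omega=\sigma$ | $\varepsilon^{-k_1}$ |
| Likelihood | $\varepsilon^{-k_1-(k_2-k_1)/k_2}$ |
| Noise prediction | $\varepsilon^{-k_1-(k_2-k_1)/(k_2+2)}$ |

- *The maximum dimension hides the effect.* Every admissible weighting has $R_\omega\le S^{-r/k}$ (Appendix A.4). A bound in terms of $k$ alone cannot distinguish them.

**Remark 3.6.** The separation also occurs under the balance condition of Wu & Cai (2026b). The hard target can give mass $1/2$ to each of two subspaces and none to their intersection. Most of the mass on the second subspace is then a single atom. See Appendix A.4.

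## 4. Analysis

**Proof sketch of Theorems 3.2 and 3.3.** For $p=\sum_iw_ip_i\in\mathcal P$, define the score error on mode $i$ at level $\ell$ by

$$e_{i\ell}(f)=\int_{I_\ell}\mathbb E_{X\sim p_i}\|(f-f^p)(X+\sigma Z,\sigma)\|^2\,\frac{\mathrm d\sigma}\sigma .$$

The usual stability bound takes a square root after summing over modes. An unresolved mode then costs $\sqrt{w_i}$. We need it to cost $w_i$.

**Lemma 4.1.** *For any network or piecewise network $f$,*

$$W_r^r(Q_f,p)\lessapprox S^{-1}+\sum_{i,\ell}u_\ell^r\,w_i\big(1\wedge\sqrt{e_{i\ell}(f)}\big).$$

Next, the error on one mode at one level can be repaired with about $u_\ell^{-k_i}$ extra parameters. On average over the budget, those parameters cannot reduce the optimal loss by much.

**Lemma 4.2.** *Let $\varpi$ be an admissible weighting or the indicator of one dyadic interval. Let $f_s$ minimize $\mathcal L_p^\varpi$ over $\mathcal F_s$. For a constant $C_0$ and $\bar h_j=\Lambda^{C_0}S^{-1/k_j}$,*

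$$\varpi(2^{\ell-1})\,w_i\,\mathbb E_s\,e_{i\ell}(f_s)\lessapprox\frac{u_\ell^{-k_i}}S\sum_jw_j\sup_{\sigma\le\bar h_j}\varpi(\sigma)+\mathrm{negl}.$$

We apply both lemmas to the empirical measure.

**Proof sketch of Theorem 3.4.** Let $i$ attain the maximum in $R_\omega$, and let $j$ attain the maximum in $\rho$. We hide independent random signs in both modes. Mode $j$ holds more signs than the network can store, and the loss values each of them at least twice as much as a sign of mode $i$.

Suppose that a minimizer responds to the signs of mode $i$. Exchange those signs with a random block of signs from mode $j$. Reroute the network so that its response appears in that block, at reduced amplitude. This preserves the linear gain in the loss and at least halves the quadratic cost. Little is lost, because a typical block was barely learned.

The exchange preserves the law of the signs, and rerouting takes only $\Lambda^C$ parameters. It therefore cannot improve the expected optimal loss appreciably. The response must have been small, and Girsanov's theorem then shows that the sampler misses the signs of mode $i$.

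## 5. Discussion

When modes share a network of limited size, the time weighting determines the resolution of each mode through (3). Piecewise training removes the competition between noise levels, and it achieves a guarantee that no single admissible objective achieves uniformly.

The results have several limits. The logarithmic exponents depend on $d$, so we make no claim about growing ambient dimension. The hard targets depend on $S$, $n$ and $\omega$. We allow arbitrary depth and skip connections, and we average over the budget. The proofs do not cover a prescribed fully connected architecture or every individual budget. Non-monotone weightings, and matching lower bounds when $n$ is comparable to $S$, remain open.

## A. Proof of Theorems and Propositions

### A.1. Proof of Theorems 3.2 and 3.3

First consider minimizers of the loss for a fixed $p\in\mathcal P$. We bound each summand of Lemma 4.1, writing $u=u_\ell$ and omitting negligible terms.

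**Weighted objective.** If $u\le h_i$, the summand is at most $w_ih_i^r$. If $u>h_i$, Lemma 4.2 and admissibility give

$$w_i\,\mathbb E_se_{i\ell}\lessapprox\frac{\rho}{u^{k_i}\omega(u)}\le w_i(h_i/u)^{k_i}.$$

By Jensen's inequality and $k_i\ge2r$, the expected summand is $\lessapprox w_iu^r(h_i/u)^{k_i/2}\le w_ih_i^r$. The total is $\lessapprox R_\omega$.

**Piecewise objective.** If $u\le S^{-1/k_i}$, the summand is at most $R_\star$. Otherwise apply Lemma 4.2 with $\varpi=\mathbb 1_{I_\ell}$. Only modes with $u\le2\bar h_j$ contribute, and each has $w_j\lessapprox R_\star u^{-r}$. Hence $w_i\mathbb E_se_{i\ell}\lessapprox R_\star u^{-k_i-r}/S$, and

$$u^rw_i\,\mathbb E_s\sqrt{e_{i\ell}}\lessapprox\sqrt{R_\star\,w_iu^{r-k_i}/S}\le R_\star .$$

**Finite samples.** Using the latent mode labels, write $\hat p=\sum_i\hat w_i\hat p_i$ and drop empty modes. The bounds above apply to $\hat p$ with masses $\hat w_i$.

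Let $\Theta=\sum_i\hat w_i/w_i$. Then $\mathbb E\Theta=M$, $\hat w_i\le\Theta w_i$ and $\hat\rho\le\Theta\rho$. If $\hat h_i\le h_i$, then $\hat w_i\hat h_i^r\le\Theta w_ih_i^r$. If $\hat h_i>h_i$, the same bound follows from

$$\hat w_i\hat h_i^r=\frac{\hat\rho}{\hat h_i^{k_i-r}\omega(\hat h_i)}.$$

So the empirical versions of $R_\omega$ and $R_\star$ have means at most $MR_\omega$ and $MR_\star$.

It remains to show that $\mathbb EW_r^r(\hat p,p^\star)\lesssim\epsilon_n$. Let $\mathcal D_m$ be the dyadic cubes of side $2^{-m}$. For distributions on $\mathbb B$, Proposition 1 of Weed & Bach (2019) gives

$$W_r^r(\hat p,p^\star)\lesssim2^{-Jr}+\sum_{m=0}^J2^{-mr}\sum_{D\in\mathcal D_m}|\hat p(D)-p^\star(D)|.$$

Mode $i$ meets $O(2^{mk_i})$ cubes. By Cauchy–Schwarz, its expected contribution at level $m$ is

$$\lesssim2^{-mr}w_i\Big(1\wedge\sqrt{2^{mk_i}/(nw_i)}\Big)\le w_i(nw_i)^{-r/k_i}.$$

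Take $J=\lceil\log_2n\rceil$ and use the triangle inequality. ∎

### A.2. Proof of Proposition 3.1

**A family of targets.** Put $V_i=\mathrm{span}(\mathbf e_1,\dots,\mathbf e_{k_i-1},\mathbf e_{k+i})$. Each $V_i$ contains $\mathbf e_1$. With $m=\Lambda^2$, define measures on $\{0,\mathbf e_1,\dots,m\mathbf e_1\}$ by

$$\nu(\{t\mathbf e_1\})=2^{-m}\binom mt,\qquad \kappa(\{t\mathbf e_1\})=\tfrac12(-1)^t\,\nu(\{t\mathbf e_1\}).$$

Both $\nu+\kappa$ and $\nu-\kappa$ are probability measures between $\nu/2$ and $3\nu/2$.

Fix a power of two $c_0\le1/(16d)$. For a power of two $q\ge1$, mode $i$ *at resolution $q$* has $N=q^{k_i}$ *sites*

$$c\in\tfrac12\mathbf e_{k+i}+\tfrac{c_0}q\{0,\dots,q-1\}^{k_i},$$

where the grid lies in the coordinates of $V_i$. Set

$$\mu=w_i/N,\qquad\delta=c_0/(q\Lambda^3).$$

Given a sign $b_c$, site $c$ carries the image of $\mu(\nu+b_c\kappa)$ under $\xi\mapsto c+\delta\xi$. Its atoms span a length $\Lambda^2\delta$, while neighboring sites are $\Lambda^3\delta$ apart.

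A mode that is given no resolution is a point mass at $\frac12\mathbf e_{k+i}$. Distinct modes are at distance at least $1/2$. We call the resulting target $p^b$.

**Counting.** Let $i$ attain the maximum in (2). Give only this mode a resolution, the least one with $N\ge9S\Lambda^4$. Surround its atoms by disjoint open balls of radius $\delta/2$.

For $Q\in\mathcal Q$, let $\hat b_c$ be the sign of the $Q$-mass of the even balls at site $c$ minus that of the odd balls, with ties broken arbitrarily. For $p^b$ this difference is $b_c\mu/2$.

For uniform $b$, Hoeffding's inequality bounds the probability of fewer than $N/4$ disagreements by $e^{-N/8}$. By a union bound, some $b$ has at least $N/4$ disagreements with every $Q\in\mathcal Q$. Any coupling of $X\sim p^b$ and $Y\sim Q$ then satisfies

$$\mathbb P(\|X-Y\|\ge\delta/2)\ge\tfrac12\sum_{\text{balls }D}|p^b(D)-Q(D)|\ge w_i/16.$$

Since $\delta\approx S^{-1/k_i}$, the claim follows. ∎

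### A.3. Proof of Theorem 3.4

**Step 1: Choice of scales.** Let $i$ attain the maximum in $R_\omega$, and let $j$ attain the maximum in $\rho$. Then $h_j=S^{-1/k_j}$.

If $h_i\le\Lambda^{C_2}S^{-1/k_i}$, for a constant $C_2$ fixed below, then $R_\omega\lessapprox R_\star$ and Proposition 3.1 finishes the proof. Assume otherwise, so that $i\ne j$. We claim

$$h_i\le S^{-1/(2d)},\qquad w_i\ge S^{-1/2}/M. \tag{7}$$

The first bound is clear if $h_i\le h_j$. Otherwise, monotonicity of $\omega$ gives $w_ih_i^{k_i}\le w_j/S$. The choice of $i$ gives $w_ih_i^r\ge w_jS^{-1/2}$. Dividing yields $h_i^{k_i-r}\le S^{-1/2}$, as required. The second bound follows from $w_i\ge R_\omega\ge R_\star$.

Use the family of Appendix A.2, with primes for quantities of mode $j$. Set $a=10\Gamma+14$. Give mode $j$ the least resolution with $N'\ge S\Lambda^a$. Give mode $i$ the least resolution $q$ with

$$\mu\,\omega(\Lambda\delta)\le\tfrac12\mu'\omega(\delta'/\Lambda). \tag{8}$$

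Let $F(h)=w_ih^{k_i}\omega(h)$. The left side of (8) is $\approx F(1/q)$, and the right side is $\approx\rho=F(h_i)$. Since $F(th)\ge t^2F(h)$ for $t\ge1$, we get $q\approx1/h_i$.

By (7), $q>1$ and $N\ge S^c$. We choose $C_2$ large enough that $N\le S$. Then $N$ divides $N'$, since both are powers of two.

Put $\sigma_*=\delta/\Lambda^2$ and $v=\mu\,\omega(\sigma_*)$. Minimality of $q$ and admissibility give

$$\mu'\omega(\Lambda\delta')\lesssim\Lambda^{5\Gamma}v,\qquad v\approx\rho,\qquad Nv=w_i\,\omega(\sigma_*). \tag{9}$$

Both $\delta$ and $\delta'$ are $\gtrapprox S^{-1/2}$, so all noise levels used below lie in $I$.

**Step 2: Localizing the loss.** Let $\mathcal I$ and $\mathcal J$ be the sites of modes $i$ and $j$. Write $\mu_c,\delta_c$ for the mass and scale of site $c$. Its *window* is the set of points

$$(x,\sigma)=(c+\delta_c\xi,\ \delta_c\varsigma),\qquad(\xi,\varsigma)\in\mathsf U:=[-\Lambda^3/4,\Lambda^3/4)^d\times[1/\Lambda,\Lambda).$$

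The windows are disjoint.

Let $p^0$ be the target with all signs replaced by zero, and put $f^0=f^{p^0}$. Define $\bar f=\mathsf{clip}\,f^\nu(\xi,\varsigma)$ on each window, and $\bar f=\mathsf{clip}\,f^0$ elsewhere. Also put

$$\zeta=\varsigma\nabla\kappa_\varsigma-(\mathsf{clip}\,f^\nu)\,\kappa_\varsigma .$$

For measurable $f$ with values in $[-\Lambda,\Lambda]^d$, let $g=f-\bar f$. Let $g_c$ be $g$ in the local coordinates of site $c$. Define

$$\begin{aligned}
C_c&=b_c\int_{\mathsf U}\mu_c\,\omega(\delta_c\varsigma)\,\langle g_c,\zeta\rangle\,\mathrm d\xi\,\frac{\mathrm d\varsigma}\varsigma,\\
E_c&=\int_{\mathsf U}\mu_c\,\omega(\delta_c\varsigma)\,\|g_c\|^2(\nu+b_c\kappa)_\varsigma\,\mathrm d\xi\,\frac{\mathrm d\varsigma}\varsigma,\\
E_{\rm out}&=\iint_{\text{outside windows}}\omega\,\|g\|^2p^b_\sigma\,\mathrm dx\,\frac{\mathrm d\sigma}\sigma .
\end{aligned}$$

The *gain* of $f$ is $\mathcal G(f,b)=\mathcal L_{p^b}^\omega(\bar f)-\mathcal L_{p^b}^\omega(f)$. Its gain at site $c$ is $\mathcal G_c=2C_c-E_c$.

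**Lemma A.1.** *Uniformly in $\sigma\in I$, the norm $\|\bar f-f^0\|_{L^2(p^0_\sigma)}$ is negligible. Uniformly in $f$ and $b$,*

$$\mathcal G(f,b)=\sum_{c\in\mathcal I\cup\mathcal J}\mathcal G_c-E_{\rm out}+\mathrm{negl}.$$

We have $\|g\|\lesssim\Lambda$ and $\|\zeta(\cdot,\varsigma)\|_{L^1}\lesssim\Lambda$. So (8) and (9) give

$$|\mathcal G_c|\le\Lambda^{5\Gamma+3}v. \tag{10}$$

**Step 3: Three bounds on average gains.** Draw the signs $b$ uniformly, then draw the data from $p^b$. Let $\hat f$ be the empirical minimizer whose sampler is closest to $p^b$ in $W_r$. It suffices to prove the theorem for this choice.

*A typical block gains little.* Number the sites of each mode by concatenating the binary digits of their grid coordinates. Split $\mathcal J$ into consecutive blocks of $N$ sites, and let $\beta$ be an independent uniform block.

For fixed $f$, the variables $\mathcal G_c$ are independent and have nonpositive means. Hoeffding's lemma and the maximal inequality for a finite family, with (6) and (10), give

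$$\mathbb E\sum_{c\in\beta}\mathcal G_c(\hat f,b)\le\frac N{N'}\,\mathbb E\max_{f\in\mathcal F_{2S}}\sum_{c\in\mathcal J}\mathcal G_c(f,b)\lesssim Nv\,\Lambda^{5\Gamma+4}\sqrt{\frac S{N'}}\le\frac{Nv}{\Lambda^3}. \tag{11}$$

*A few extra parameters gain little.* Let $\Phi_s=\mathbb E_b\max_{f\in\mathcal F_s}\mathcal G(f,b)$. This sequence is nondecreasing. By Lemma A.1 and (10), it is $\lessapprox Sv$.

By Lemmas C.1 and C.2(b), a network of size $\Lambda^C$ approximates $\bar f$ with negligible error. Hence $\Phi_S\ge-\mathrm{negl}$. Each increment of $\Phi$ occurs at most $\Delta$ times in $\sum_{s=S}^{2S-1}(\Phi_{s+\Delta}-\Phi_s)$. Therefore

$$\mathbb E_s[\Phi_{s+\Delta}-\Phi_s]\lessapprox v\qquad\text{whenever }\Delta\lessapprox1. \tag{12}$$

*The ERM nearly maximizes the gain.* The loss of one observation lies in $[0,C\Lambda^3S^{2\Gamma}]$. The same maximal inequality and the assumption on $n$ give

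$$\mathbb E_s\Phi_s-\mathbb E\,\mathcal G(\hat f,b)\lessapprox S^{2\Gamma}\sqrt{S/n}\le S^{-1-\Gamma/2}/M\le\rho\lessapprox v. \tag{13}$$

**Step 4: Exchanging the signs.** Let $\pi:\beta\to\mathcal I$ preserve the numbering order. Obtain $b^\beta$ from $b$ by exchanging the signs at $c$ and $\pi(c)$ for all $c\in\beta$. The vector $b^\beta$ is again uniform and independent of $s$.

On the window of $c\in\beta$, define

$$T(c+\delta'\xi,\delta'\varsigma)=(\pi(c)+\delta\xi,\delta\varsigma),\qquad\alpha(\varsigma)=\frac{\mu\,\omega(\delta\varsigma)}{\mu'\omega(\delta'\varsigma)}.$$

By (8), $\alpha\le1/2$. By construction, $\bar f\circ T=\bar f$ on these windows. For $f\in\mathcal F_s$, set

$$f^\beta=\begin{cases}\alpha\,f\circ T+(1-\alpha)\bar f&\text{on the windows of }\beta,\\ f&\text{on the windows of }\mathcal J\setminus\beta,\\ \bar f&\text{elsewhere.}\end{cases}$$

At $c\in\beta$, the deviation of $f^\beta$ from $\bar f$ is $\alpha g_{\pi(c)}$. The definition of $\alpha$ thus gives

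$$C_c(f^\beta,b^\beta)=C_{\pi(c)}(f,b),\qquad E_c(f^\beta,b^\beta)\le\tfrac12E_{\pi(c)}(f,b).$$

Write $\mathsf E(f,b)=\sum_{c\in\mathcal I}E_c+E_{\rm out}$. Lemma A.1 now yields

$$\mathcal G(f^\beta,b^\beta)\ge\mathcal G(f,b)+\tfrac12\mathsf E(f,b)-\sum_{c\in\beta}\mathcal G_c(f,b)-\mathrm{negl}. \tag{14}$$

We next realize $f^\beta$ by a network. The function $\alpha$ is $\Gamma\Lambda$-Lipschitz. Replace it by a step function with $\Lambda^C$ dyadic steps, fixed-point values in $[0,1/2]$, and error at most $\Lambda^{-a}$. As in (10), this changes the gain by at most $Nv\Lambda^{5\Gamma+3-a}$.

Replace $\bar f$ by the circuit of Lemma C.2(b). This changes the gain negligibly, because $p^b\le\frac32p^0$.

A circuit of size $\Lambda^C$ identifies the window containing a rounded input, tests membership in $\beta$, and computes $\pi$. On each window, $T$ is a scaling by a power of two followed by a fixed-point translation. Lemma C.1 therefore gives a network in $\mathcal F_{s+\Delta}$, with $\Delta\lessapprox1$, whose gain is within $Nv/\Lambda^3$ of $\mathcal G(f^\beta,b^\beta)$.

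Apply (14) to $\hat f$ and take expectations. The left side is at most $\mathbb E_s\Phi_{s+\Delta}+Nv/\Lambda^3$. By (11)–(13) and $N\ge S^c$,

$$\mathbb E\,\mathsf E(\hat f,b)\lesssim\Lambda^Cv+Nv/\Lambda^3\lesssim w_i\,\omega(\sigma_*)/\Lambda^3. \tag{15}$$

**Step 5: From the network to its samples.** Let $\Omega$ be the set of $(x,\sigma)$ with $\sigma_*\le\sigma\le2^\Lambda$ that lie outside the windows of $\mathcal J$. Define

$$K=\iint_\Omega\|\hat f-f^0\|^2p^0_\sigma\,\mathrm dx\,\frac{\mathrm d\sigma}\sigma .$$

On $\Omega$ we have $\omega\ge\omega(\sigma_*)$ and $p^0_\sigma\le2p^b_\sigma$. On each window, other sites contribute negligible mass. So (15) and Lemma A.1 give $\mathbb EK\lesssim w_i/\Lambda^3$.

Fix $b$ for which this bound holds conditionally, and take $p^\star=p^b$. By Markov's inequality, $K\lesssim w_i/\Lambda^2$ with probability at least $1-1/\Lambda$. Work on this event.

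Consider the exact process for $p^0$ and the sampler driven by $\hat f$. Stop each at $\sigma_*$, or earlier if it enters the closure of a window of $\mathcal J$. Let $P$ and $Q$ be the stopped path laws. Girsanov's theorem, in the form given in Appendix B.1, and (7) imply

$$\mathsf{KL}(P\|Q)\le K+4^{-\Lambda}=o(w_i).$$

Let $\mathcal A$ be the atoms of mode $i$ whose mass under $p^b$ is half their mass under $p^0$. Then $p^0(\mathcal A)=w_i/2$ and $p^b(\mathcal A)=w_i/4$. Let $\mathcal E$ be the event that the path reaches level $\sigma_*$ and is then within $\delta/8$ of $\mathcal A$.

The exact path is $X+B'_{\sigma^2}$. The windows of $\mathcal J$ are more than $1/4$ from $\mathcal A$, at noise levels at most $\Lambda\delta'$. Hence $P(\mathcal E)\ge w_i/2-\mathrm{negl}$. Since

$$\big(\sqrt{P(\mathcal E)}-\sqrt{Q(\mathcal E)}\big)^2\le\mathsf{KL}(P\|Q),$$

we obtain $Q(\mathcal E)\ge(1/2-o(1))w_i$.

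Below $\sigma_*$, the sampler moves by at most $C\Lambda\sigma_*\le\delta/8$, except with negligible probability. Projection does not increase its distance to $\mathcal A$. Thus $Q_{\hat f}$ puts mass at least $3w_i/8$ within $\delta/4$ of $\mathcal A$.

All other atoms of $p^b$ are at least $\delta$ from $\mathcal A$. Every coupling must therefore move mass $w_i/8$ by at least $3\delta/4$. Since $\delta\approx h_i$, we conclude that $W_r^r(Q_{\hat f},p^b)\gtrapprox w_ih_i^r=R_\omega$. ∎

### A.4. Proof of Corollary 3.5 and the accompanying claims

Put $\rho_i=w_i\omega(S^{-1/k_i})/S\le\rho$. Admissibility gives

$$h_i\ge S^{-1/k_i}(\rho/\rho_i)^{1/(k_i+\Gamma)}. \tag{16}$$

In particular, $R_\omega\ge R_\star$.

Also $\rho\le\omega(S^{-1/k})/S$ and $w_ih_i^r=\rho/(h_i^{k_i-r}\omega(h_i))$. Considering $h_i\le S^{-1/k}$ and $h_i>S^{-1/k}$ separately shows that $R_\omega\le S^{-r/k}$.

Suppose $n\ge S^3$. A mode with $w_i\le n^{-1/2}$ contributes at most $n^{-1/2}\log n\lesssim R_\star$ to $\epsilon_n$. Any other mode has $nw_i\ge Sn^{1/6}$ and contributes at most $R_\star n^{-1/(6d)}\log n$. Thus $\epsilon_n\lesssim R_\star$.

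In the corollary, both terms of $R_\star$ are of order $S^{-r/k_1}$, and $\rho_2/\rho_1\asymp S^{(\gamma-r)\theta}$. Apply (16) to the mode with smaller $\rho_i$, then use Theorems 3.2 and 3.4.

For Remark 3.6, take three components with masses $(1/2,\,w_2,\,1/2-w_2)$ and dimensions $(k_1,k_2,k_1)$. The first dominates the third in all the maxima in (2) and (3). The construction therefore uses the third only as a point mass, and needs only that it be at distance at least $1/2$ from the others. Place it at $-\frac12\mathbf e_{k+2}\in V_2$. Both bounds are unchanged up to constants. ∎

## B. Proof of Lemmas

### B.1. Proof of Lemma 4.1

We use two standard facts (Karatzas & Shreve, 1991, Sections 3.3 and 3.5).

First, the drifts in (4) given by $f$ and $f^p$ have at most linear growth. For a common initial law, their path laws are equivalent. The density of the first with respect to the second is $e^{J-A/2}$, where

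$$J=\int\sigma^{-1}\langle f-f^p,\mathrm dB\rangle,\qquad A=\langle J\rangle=2\int\|f-f^p\|^2\,\frac{\mathrm d\sigma}\sigma .$$

This also holds up to a stopping time. The divergence from the exact law to the other is $\mathbb EA/2$, and different initial laws add their own divergence. By convexity, $\mathsf{KL}(p_{2^\Lambda}\|\mathcal N(0,4^\Lambda I_d))\le4^{-\Lambda}$.

Second, the Burkholder–Davis–Gundy inequality gives $\mathbb E|J'|\lesssim\mathbb E\sqrt{\langle J'\rangle}$ for a continuous local martingale $J'$ started at zero.

Let $P^{(\ell)}$ be the output law obtained by starting from $p_{2^\ell}$ at level $2^\ell$, running (4) with $f$, and projecting. Then $W_r^r(P^{(-\Lambda)},p)\lesssim1/S$. By Pinsker's inequality, $W_r^r(P^{(\Lambda)},Q_f)\lesssim1/S$ as well.

To compare $P^{(\ell)}$ and $P^{(\ell-1)}$, start two paths at a common point with law $p_{2^\ell}$. Run one with $f$ and the other with $f^p$ across $I_\ell$, under a maximal coupling. Then continue both with $f$ and common noise. They disagree with probability at most $\mathbb E(1-e^{J-A/2})_+$, where the integrals run over $I_\ell$.

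Let $J'$ be $J$ stopped when its quadratic variation reaches one. Then

$$\mathbb E(1-e^{J-A/2})_+\le\mathbb P(A\ge1)+\mathbb E|J'|+\tfrac12\mathbb E(A\wedge1)\lesssim\mathbb E(1\wedge\sqrt A).$$

The exact path is $X+B'_{\sigma^2}$. Conditioning on the mode of $X$ and using Jensen's inequality bounds the last expectation by $\sum_iw_i(1\wedge\sqrt{2e_{i\ell}})$.

Both paths end within $C\Lambda2^\ell$ of their common starting point, except with negligible probability. This follows from clipping for the parts driven by $f$, and from the Gaussian increment for the exact part. After projection they are within $C\Lambda u_\ell$ of each other. Hence

$$W_r^r(P^{(\ell)},P^{(\ell-1)})\lessapprox u_\ell^r\sum_iw_i(1\wedge\sqrt{e_{i\ell}})+\mathrm{negl}.$$

The triangle inequality over $2\Lambda+2$ terms completes the proof. ∎

### B.2. Proof of Lemma 4.2

A *cell* at level $\ell$ is the product of a half-open dyadic cube of side $2^\ell$ with $I_\ell$. Let $\mathcal T_{i\ell}$ be the union of the cells at level $\ell$ whose cubes lie within distance $\Lambda2^\ell$ of $V_i\cap\mathbb B$.

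There are $\lessapprox u_\ell^{-k_i}$ such cells. For $X\sim p_i$ and $\sigma\in I_\ell$, they contain $(X+\sigma Z,\sigma)$ except with negligible probability.

By Lemmas C.1 and C.2(a), any network can be overwritten on a collection of cells by an approximation of $f^p$ with negligible error. The cost is $\Lambda^C$ parameters per cell.

Let $\mathcal V(s)=\min_{f\in\mathcal F_s}\mathcal L_p^\varpi(f)-\mathcal L_p^\varpi(f^p)$. This is nonnegative and nonincreasing. Overwrite the zero network on all $\mathcal T_{j\ell}$ with $2^\ell\ge\bar h_j$. For large $C_0$, this uses at most $S$ parameters.

Up to negligible terms, mode $j$ now contributes error only for $\sigma<\bar h_j$. There, the squared error relative to $\mathsf{clip}\,f^p$ is at most $4d\Lambda^2$. By (5),

$$\mathcal V(S)\lessapprox\sum_jw_j\sup_{\sigma\le\bar h_j}\varpi(\sigma)+\mathrm{negl}.$$

Next overwrite $f_s$ on $\mathcal T_{i\ell}$ alone, using $\Delta\lessapprox u_\ell^{-k_i}$ extra parameters. By (5),

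$$\varpi(2^{\ell-1})\,w_i\,e_{i\ell}(f_s)\le\mathcal V(s)-\mathcal V(s+\Delta)+\mathrm{negl}.$$

When we sum over $S\le s<2S$, each decrement of $\mathcal V$ is counted at most $\Delta$ times. The average of the right side is therefore at most $\Delta\mathcal V(S)/S+\mathrm{negl}$. ∎

### B.3. Proof of Lemma A.1

Put $\eta^b=\sigma\nabla p^b_\sigma-\bar fp^b_\sigma$. Expanding the square in (5) gives

$$\mathcal G(f,b)=\iint\omega\,\big(2\langle g,\eta^b\rangle-\|g\|^2p^b_\sigma\big)\,\mathrm dx\,\frac{\mathrm d\sigma}\sigma. \tag{17}$$

Write $\simeq$ for equality up to negligible $L^1(\mathrm dx)$ error, uniformly in $\sigma\in I$.

**Inside a window.** On the window of $c$, all atoms not belonging to $c$ are at least $\Lambda\sigma$ away. They contribute negligibly to $p_\sigma^b$ and $\sigma\nabla p_\sigma^b$. Also $(f^\nu-\mathsf{clip}\,f^\nu)\nu_\varsigma$ has negligible $L^1$ norm. Thus, on this window,

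$$p^b_\sigma\,\mathrm dx\simeq\mu_c(\nu+b_c\kappa)_\varsigma\,\mathrm d\xi,\qquad\eta^b\,\mathrm dx\simeq\mu_cb_c\,\zeta\,\mathrm d\xi. \tag{18}$$

Taking $b=0$ shows that $\eta^0=(f^0-\bar f)p^0_\sigma\simeq0$ on the windows. The same holds elsewhere by the clipping bound. Since $f^0$ has Gaussian tails and $\|\bar f\|_\infty\le\Lambda$, the first assertion follows.

**Outside the windows.** Let $\kappa^c$ be the image of $\mu_c\kappa$ at site $c$. Then

$$\eta^b=\eta^0+\sum_cb_c(\sigma\nabla-\bar f)\kappa^c_\sigma .$$

We show that each summand is negligible outside the windows.

- Suppose $\varsigma=\sigma/\delta_c\ge\Lambda$. The function $\kappa_\varsigma$ is $2^{-m-1}$ times an $m$-th unit difference of a Gaussian density. The $L^1$ norm of that difference is at most that of the $m$-th derivative. By the norm of the Hermite polynomials, this is at most $\varsigma^{-m}\sqrt{m!}\le1$. Hence $\|\kappa_\varsigma\|_1\le2^{-m}$. Likewise, $\varsigma\|\nabla\kappa_\varsigma\|_1\le d\sqrt{m+1}\,2^{-m}$.

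- Suppose $1/\Lambda\le\varsigma<\Lambda$. By Gaussian tails, the summand has negligible mass outside the window of $c$.

- Suppose $\varsigma<1/\Lambda$. Each atom $y$ of site $c$ is at least $\delta_c>\Lambda\sigma$ from every other atom of $p^0$. Its contribution to the summand is therefore $\simeq\pm\frac12\eta^0\,\mathbb 1\{\|x-y\|<\delta_c/2\}\simeq0$.

There are at most $S^C$ atoms, so $\eta^b\simeq0$ outside the windows. Substitute this and (18) into (17). ∎

## C. Auxiliary Lemmas

Write $z=(x,\sigma)$, and let $[z]$ be $z$ rounded down coordinatewise to multiples of $2^{-\Lambda^2}$. For a distribution $p$ on $\mathbb B$, let $\mathsf m_p=p_\sigma(x)\,\mathrm dx\,\mathrm d\sigma/\sigma$ on $\mathbb R^d\times I$.

**Lemma C.1 (Editing a network).** *Suppose a Boolean circuit of size $t$ maps $[z]$ to fixed-point scalars $\lambda,\alpha$ and fixed-point vectors $y,\psi$. For each $f\in\mathcal F_s$, some $f'\in\mathcal F_{s+Ct+\Lambda^C}$ satisfies*

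$$f'(z)=\mathsf{clip}\big(\alpha f(\lambda z+y)+\psi\big)$$

*outside a set whose $\mathsf m_p$-measure is negligible for every $p$ on $\mathbb B$.*

*Proof.* Exclude inputs with a coordinate of magnitude at least $2^{\Lambda^2}-1$, or within $2^{-2\Lambda^2}$ of a multiple of $2^{-\Lambda^2}$. These have negligible measure because $\sigma\in I$.

On the remaining inputs, binary search with ReLU ramps of slope $2^{2\Lambda^2}$ extracts the bits of $[z]$ exactly. The gates AND and NOT are $\mathrm{ReLU}(b_1+b_2-1)$ and $1-b_1$.

For a bit $b$ and a real number $|u|\le D$,

$$bu=\mathrm{ReLU}(u-D+Db)-\mathrm{ReLU}(-u-D+Db).$$

Expanding $\lambda$ and $\alpha$ in binary thus computes both products exactly, with $\Lambda^C$ parameters. Large powers of two are formed by chains of identity units, and the inner clipping costs $O(d)$ parameters. The network $f$ is used only once. ∎

**Lemma C.2 (Computing scores).** *In each case below, a Boolean circuit of size $\Lambda^C$ computes a fixed-point vector $\psi([z])\in[-\Lambda,\Lambda]^d$ such that $\int_U\|\psi-f^p\|^2\,\mathrm d\mathsf m_p$ is negligible.*

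*(a) The distribution $p$ is supported on $\mathbb B$, and $U$ is one cell.*

*(b) The distribution is $p^0$ from Appendix A.3, and $U=\mathbb R^d\times I$.*

*Proof.* Write $f^p=H/G$, where

$$G=\int e^{-\|x-y\|^2/2\sigma^2}p(\mathrm dy),\qquad H=\int\frac{y-x}\sigma\,e^{-\|x-y\|^2/2\sigma^2}p(\mathrm dy).$$

Both functions are bounded by one and are $C2^\Lambda$-Lipschitz. Rounding $z$ changes them negligibly.

It suffices to compute approximations $\tilde G,\tilde H$ with additive error at most $\epsilon=e^{-c\Lambda^2}$. Indeed, $\tilde H/(\tilde G\vee\epsilon^{1/3})$ is within $O(\epsilon^{1/3})$ of $f^p$ wherever $G\ge2\epsilon^{1/3}$. The remaining set has $p_\sigma$-mass at most

$$C\epsilon^{1/3}\sigma^{-d}(1+\Lambda\sigma)^d+\mathbb P(\|Z\|>\Lambda),$$

which is negligible. Clipping and rounding the ratio gives $\psi$.

(a) Let the cell have level $\ell$ and corner $x_0$. Discard the points $y$ farther than $\Lambda2^\ell$ from its cube, at negligible cost. The remaining exponents are $O(\Lambda^2)$, so Taylor expansion to degree $C\Lambda^2$ has negligible error.

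After integration in $y$, we obtain polynomials of degree $O(\Lambda^2)$ in the bounded variables $2^{-\ell}(x-x_0)$ and $2^\ell/\sigma$. They have $\Lambda^C$ coefficients, each of magnitude at most $2^{\Lambda^C}$. Store these to $\Lambda^C$ bits and evaluate by binary arithmetic.

(b) The measure $p^0$ is a mixture of $M$ product measures. Each one-dimensional factor is a mixture of at most $\Lambda^2+1$ uniform distributions on arithmetic progressions. So $G$ and $H$ are short sums of products of averages of $e^{-t^2/2}$ or $te^{-t^2/2}$ over progressions.

Restrict each average to $|t|\le\Lambda$ and expand to degree $C\Lambda^2$. What remains is the sum of a polynomial over an integer interval. Faulhaber's formula evaluates it in exact rational arithmetic with $\Lambda^C$ bit operations. Storing the masses $w_i$ to $\Lambda^2$ bits adds negligible error. The whole computation is therefore a Boolean circuit of size $\Lambda^C$. ∎
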